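# Saturated Transformers over Any Compact Commutative Datatype are Shallow Threshold Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated transformers recognize only $\mathsf{TC}^0$ languages over floats, but every language over rationals (Merrill et al., 2022). We identify the property of a datatype behind this difference. We study constant-depth transformers with $O(\log n)$-bit activations and arbitrary internal functions, whose heads add values in an arbitrary commutative monoid. Call such a datatype *compact* if sums of $n$ values of $O(\log n)$ bits have only polynomially many possible results. Over every non-compact datatype, these transformers recognize a language outside $\mathsf{P/poly}$. Over every compact datatype, they have non-uniform threshold circuits of polynomial size and depth $O(\log\log n)$. They stay within $\mathsf{TC}^0$ exactly when the datatype is compact and $O(\log n)$ partial sums can be added in $\mathsf{TC}^0$. This holds, for example, whenever sums have $O(\log n)$ bits and iterated addition is computable in logarithmic space. The main step is a theorem about all commutative monoids of polynomial size: adding $n$ elements reduces, in constant depth and polynomial size, to adding $\mathrm{polylog}(n)$ elements.

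## 1 Introduction

Circuit upper bounds are a main source of evidence about what transformers cannot compute. Hao et al. (2022) placed hard-attention transformers in $\mathsf{AC}^0$, and Merrill et al. (2022) placed saturated transformers over floats in $\mathsf{TC}^0$. The latter paper also showed that the same architecture over rationals recognizes every language. Whether the bound holds therefore depends on the arithmetic inside the attention heads.

Later work made the bound uniform and extended it to softmax attention and higher precision (Merrill and Sabharwal, 2023; Strobl, 2023; Chiang, 2025). Li et al. (2024) treated fixed-point sums with rounding, and Svete et al. (2026) showed that the power of padded transformers is stable under many design choices. Each upper bound concerns a particular number format, and the $\mathsf{TC}^0$ bounds ultimately rest on circuits for adding integers. They leave open whether a better-designed way of pooling could escape the bound. Merrill and Sabharwal (2023) speculated that no equally parallelizable architecture could.

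We answer this question, up to a $\log\log n$ factor in depth, for all order-independent pooling with logarithmic memory. Table 1 summarizes the results. The addition operation may saturate, discard information, or be uncomputable.

| Commutative datatype | Languages recognized |
|---|---|
| Not compact (e.g., rationals) | not contained in $\mathsf{P/poly}$ |
| Compact | polynomial-size threshold circuits of depth $O(\log\log n)$ |
| Compact, with easy short sums (e.g., floats) | contained in $\mathsf{TC}^0$ |

*Table 1: Results for constant-depth transformers with $O(\log n)$-bit activations. The conditions in the last row are necessary as well as sufficient. See §3 for definitions.*

Our contribution has two parts. The first is a polynomial-size, constant-depth reduction from long sums to short sums in any commutative monoid. For general monoids of this kind with polynomially many elements, the best earlier bound we know of is the tree of lookup tables, of depth $O(\log n)$. The second is the classification of datatypes that follows from it.

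The closest results outside the transformer literature assume more structure or ask a different question. Szegedy (1993) showed that functions with *constant* communication complexity under every partition are computed over a fixed commutative monoid, and hence lie in $\mathsf{ACC}^0$. Constant memory is too little for a head that counts. Feldman et al. (2006) turned order-independent streaming algorithms into trees of pairwise merges. Li et al. (2014) turned streaming algorithms into linear sketches, assuming that insertions can be undone. Fleischer (2018) and Stober et al. (2026) gave short expressions for elements of commutative semigroups. Such expressions certify membership in a subsemigroup, but do not evaluate a given long sum.

## 2 Roadmap

§3 defines datatypes and transformers over them, and §4 fixes our circuit conventions. §5 shows that non-compact datatypes admit no polynomial circuit bound.

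§6 studies sums in a finite commutative monoid. A long sum contains many copies of a few generators, and adding a typical further term only changes the numbers of copies. §7 turns this fact into a circuit. It first adds all but a small fraction of a list, and then handles the rare terms at all frequencies in parallel.

§8 applies this circuit to transformers and characterizes the datatypes for which the $\mathsf{TC}^0$ bound holds.

## 3 Definitions and Notation

### 3.1 Datatypes

A *datatype* $\mathbb D$ is a set of binary strings with a commutative, associative operation $+$ and an identity $0$. The *size* of a value is its length. Let $V_z$ be the set of values of size at most $z$, and let $S_z$ be the set of sums of at most $2^z$ members of $V_z$, with repetition allowed. In applications, $z=\Theta(\log n)$.

**Definition 1 (Compactness).** $\mathbb D$ is *compact* if $|S_z|\le 2^{O(z)}$.

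The floats $\mathbb F$ of Merrill et al. (2022) are the dyadic rationals with exact addition. They are compact by Lemma 1 of that paper. The rationals are not, because different sets of primes have different sums of reciprocals.

**Definition 2 (Easy short sums).** A compact datatype has *easy short sums* if constant-depth threshold circuits of size $2^{O(z)}$ can decide whether $y_1+\dots+y_z=y$, given one-hot encodings of $y_1,\dots,y_z,y\in S_z$.

This condition concerns only $O(\log n)$ terms, and allows circuits of size polynomial in $n$ to add them.

### 3.2 Transformers

**Definition 3 (Transformer).** A transformer over $\mathbb D$ has a constant number of layers and heads. On an input $w$ of length $n$ over a finite alphabet, it computes as follows.

1. **Embedding.** Position $i$ starts with an activation $v_i$ that is a function of $w_i$ and $i$.
2. **Attention head.** A head has an integer-valued scoring function $s$ and a $\mathbb D$-valued function $g$. Let $N_i$ be the set of positions $j$ maximizing $s(v_i,v_j)$. At position $i$, the head returns $|N_i|$ and
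$$\sum_{j\in N_i} g(v_i,v_j,|N_i|).$$
3. **Activation block.** The next activation at $i$ is a function of $v_i$ and the head outputs at $i$.

All these functions are arbitrary, and may depend on $n$, the layer and the head. Activations, scores and individual summands have $O(\log n)$ bits. The size of the sums is unrestricted.

Saturated attention is the case where $g$ is a coordinate of $v_j$ multiplied by $1/|N_i|$. With constant scores, $g$ can also supply any pairwise weight rounded to $O(\log n)$ bits.

### 3.3 Language Recognition

A transformer accepts $w$ if the first bit of its final activation at position 1 is 1. Let $\mathsf{TF}(\mathbb D)$ be the class of languages recognized by transformers over $\mathbb D$. Merrill et al. (2022, Theorem 4) prove that their float transformers have $O(\log n)$-bit activations, so $\mathsf{TF}(\mathbb F)$ contains their class $\mathsf{AHAT}(\mathbb F)$.

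## 4 Circuit Complexity

A *threshold circuit* has negations and unbounded fan-in AND, OR and threshold gates. $\mathsf{TC}^0$ is the class of languages with such circuits of polynomial size and constant depth. $\mathsf{P/poly}$ allows any depth. All circuit families here are non-uniform, as in Merrill et al. (2022).

In §6 and §7, $M$ is a finite commutative monoid, written additively, and $b\ge2$ is an integer with $|M|\le2^b$. Input lists have length at most $2^b$. A number or list length is *short* if it is bounded by a fixed polynomial in $b$.

A *step* is a constant-depth threshold circuit of size $2^{O(b)}$ that may also use gates adding a short list of elements of $M$. Steps are closed under a constant number of compositions. We use four standard constructions.

- **Lookup.** Any function of $O(1)$ elements of $M$ and $O(1)$ integers of magnitude $2^{O(b)}$ is a step, by its disjunctive normal form.
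- **Counting.** Adding $2^{O(b)}$ such integers is a step.
- **Selection.** Extracting a marked sublist is a step, by counting the marks in each prefix.
- **Search.** Running a step on $2^{O(b)}$ candidates in parallel, and returning the first that passes a test, is a step.

## 5 Why Are Rationals So Powerful?

The universality of rationals was proved with a prime-number encoding. Exceeding polynomial-size circuits needs nothing that special.

**Theorem 1.** *If $\mathbb D$ is not compact, then $\mathsf{TF}(\mathbb D)\not\subseteq\mathsf{P/poly}$. One layer with one head suffices.*

*Proof.* Let $n_z=2^{2z+1}$. Since $|V_z|<2^{z+1}$, we can reserve $2^z$ of the $n_z$ positions for each member of $V_z$. The head attends to all positions. A reserved position contributes its value if its input bit is 1, and all other contributions are $0$. Every member of $S_z$ is the sum on some input. Different activation blocks therefore give at least $2^{|S_z|}$ different Boolean functions.

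Since $\mathbb D$ is not compact, for every $t$ there are arbitrarily large $z$ with $|S_z|>n_z^{3t}$. For large $n$, fan-in-two circuits with $n^t$ gates compute at most $2^{n^{3t}}$ functions. Choose a different, sufficiently large such $z$ for each $t$, and an activation block whose function needs more than $n_z^t$ gates. Reject at all other lengths. ∎

## 6 Structure of Commutative Sums

Write $\Sigma X$ for the sum of a list or set $X$, and $Jc$ for the sum of $J$ copies of $c$. We say that $c$ *covers* $a$, written $a\preceq c$, if $c=a+r$ for some $r\in M$. This relation is reflexive and transitive, and such inequalities can be added. We never cancel in $M$. Put
$$k=2b^2,\qquad Q=2b^3k .$$

### 6.1 Coordinates

We start with a pigeonhole argument of the kind used by Eisenbrand and Shmonin (2006) and Fleischer (2018).

**Lemma 1.** *For any $y_1,\dots,y_{b+1}\in M$, there are an index $j$ and index sets $I,I'$, which omit $j$ and agree below $j$, such that*
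$$y_j+\sum_{i\in I}y_i=\sum_{i\in I'}y_i .$$

*Proof.* Two of the $2^{b+1}$ index sets have the same sum. Let $j$ be the least index on which they differ, and remove it from the set containing it. ∎

A set $G\subseteq M$ *spans* $a$ if $a+\Sigma I=\Sigma I'$ for some $I,I'\subseteq G$. In that case $a\preceq\Sigma G$. The next proof follows the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001).

**Lemma 2.** *Every $A\subseteq M$ has a subset of size at most $k$ that spans all of $A$.*

*Proof.* If $|A|\le 2b$, take $A$ itself. Otherwise choose a random $(2b+1)$-subset $U\subseteq A$ and a random $a\in U$. By Lemma 1, at most $b$ members of $U$ fail to be spanned by the rest of $U$. So $U\setminus\{a\}$ spans $a$ with probability greater than $1/2$.

Given $U\setminus\{a\}$, the element $a$ is uniform on the rest of $A$. Hence some $2b$ elements leave fewer than $|A|/2$ elements unspanned. Repeat on the unspanned elements. None remain after $b$ rounds. ∎

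For each $c\in M$, apply Lemma 2 to $\{a:a\preceq c\}$. This fixes generators $g_1,\dots,g_k\preceq c$, padded with zeros if necessary. For $u\in\mathbb N^k$, write
$$\langle u\rangle_c=u_1g_1+\dots+u_kg_k .$$
For each $a\preceq c$, fix index sets $I,I'$ of a spanning relation and set $\varphi_c(a)=\mathbf 1_{I'}-\mathbf 1_I\in\{-1,0,1\}^k$. Set $\varphi_c(a)=0$ if $a\not\preceq c$. For a list $W$, let $\varphi_c(W)$ be the sum of $\varphi_c$ over its entries.

Let $\mathbf 1$ be the all-ones vector, and compare vectors coordinatewise. Then
$$\langle J\mathbf 1\rangle_c\preceq Jk\,c. \tag{1}$$
If $u\ge\mathbf 1$ and $a\preceq c$, the spanning relation gives $\langle u\rangle_c+a=\langle u+\varphi_c(a)\rangle_c$. By induction, if $c$ covers every entry of $W$, then
$$\langle u\rangle_c+\Sigma W=\langle u+\varphi_c(W)\rangle_c\qquad\text{whenever }u\ge|W|\mathbf 1. \tag{2}$$

Thus addition becomes counting once enough copies of the generators are present. Given $c$, a step computes $\varphi_c(W)$ by lookups and counting. A step also computes $\langle u\rangle_c$, for entries of magnitude $2^{O(b)}$, by $k$ lookups and a short sum.

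### 6.2 Long Sums Contain Large Multiples

In a list $x_1,\dots,x_\ell$, an index set $F$ *blocks* $i$ if no set of at most $b$ indices outside $F$ has a sum covering $x_i$.

**Lemma 3.** *For every integer $J\ge1$, at most $2b^2J$ indices are blocked by sets of size at most $J$.*

*Proof.* Suppose there are $u>2b^2J$ such indices, with blocking sets $F_i$. Choose $b+1$ distinct ones at random. The expected number of ordered pairs $i\ne j$ among them with $j\in F_i$ is at most $b(b+1)J/(u-1)<1$. Fix a choice with no such pair. By Lemma 1, some chosen $x_i$ is covered by the sum of the other $b$ entries. This contradicts the choice of $F_i$. ∎

**Lemma 4.** *For every list $X$ and integer $J\ge1$, there is a sum $c$ of at most $k$ entries of $X$ such that $Jc\preceq\Sigma X$ and $c$ covers all but at most $QJ$ entries.*

*Proof.* By Lemma 3, at most $QJ$ indices are blocked by sets of size at most $bkJ$. Apply Lemma 2 to the values at the other indices to obtain $G$. The element $c=\Sigma G$ covers all these values.

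Now go through each $g\in G$ a total of $J$ times. Each time, choose at most $b$ unused indices of $X$ whose sum covers $g$. This is possible because at most $bkJ$ indices have been used. The chosen sets are disjoint, so $Jc\preceq\Sigma X$. ∎

The copies of $c$ in Lemma 4 may come from entries that $c$ does not cover. The next lemma obtains them from covered entries alone, in the presence of a reusable term $e$.

**Lemma 5.** *Suppose $a$ covers every entry of a list $P$, and put $e=bk\,a$. For every integer $J\ge1$, there is a $c\preceq ka$ that covers all but at most $(b+1)QJ$ entries of $P$ and satisfies*
$$e+Jc\preceq e+b\,\Sigma P',$$
*where $P'$ is the sublist of entries covered by $c$.*

*Proof.* Set $P_0=P$. For $i=1,\dots,b+1$, apply Lemma 4 to $P_{i-1}$ to get $c_i$, and let $P_i$ consist of the entries of $P_{i-1}$ covered by $c_i$. Each round removes at most $QJ$ entries, and each $c_i\preceq ka$.

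Apply Lemma 1 to $c_1,\dots,c_{b+1}$. Let $p$ be the sum over the indices below $j$ that $I$ and $I'$ share, and let $s=\sum_{i>j}c_i$. Then $p+c_j\preceq p+s$. Since $p\preceq e$, we have $e+c_j\preceq e+s$. Applying this $J$ times gives
$$e+Jc_j\preceq e+Js .$$
Take $c=c_j$. For each of the at most $b$ indices $i>j$, we have $Jc_i\preceq\Sigma P_{i-1}\preceq\Sigma P_j\preceq\Sigma P'$. Hence $Js\preceq b\,\Sigma P'$. ∎

## 7 Long Sums from Short Sums

### 7.1 Adding Most of a List

Consider the following test functions on $M$: for each $c$, the indicator of being covered by $c$, and the $k$ coordinates of $\varphi_c$. A sublist of $X$ is an *$\varepsilon$-sample* if the average of every test function on it is within $\varepsilon$ of the average on $X$. We find samples by the derandomization argument of Adleman (1978).

**Lemma 6.** *For each short integer $m\ge8b/\varepsilon^2$, a step finds an $\varepsilon$-sample of length $m$ in any list of length at least $m$.*

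*Proof.* There are at most $(k+1)2^b$ test functions, with values in $[-1,1]$. By the inequality of Hoeffding (1963) for sampling without replacement, a random set of $m$ positions fails with probability at most
$$2(k+1)2^b\exp(-\varepsilon^2m/2)\le\tfrac12 .$$
There are at most $2^{b\ell}$ lists of length $\ell$. By a union bound, some collection of $b\ell+1$ position sets contains a good set for every such list. Hardwire a collection for each $\ell$, test its members by counting, and take the first good one. ∎

**Lemma 7.** *For each short integer $\Delta\ge1$, there is a step that, given a list $X$, selects a sublist $H$ omitting at most $|X|/\Delta$ entries and outputs $\Sigma H$ exactly.*

*Proof.* We use these parameters:
$$R=8\Delta(b+1)Qk,\qquad \varepsilon=\frac1{2bR},\qquad \tau=32b^3R,\qquad m=R\tau=\frac{8b}{\varepsilon^2},$$
$$B=2bm(k+1),\qquad K=bk+Bk^2,\qquad m'=8\Delta QK .$$
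All the integers are short. Also $m'\ge m$ and $\varepsilon\le1/(8\Delta)$. If $|X|<m'$, add all of $X$ with a short sum.

**First sample.** Take an $\varepsilon$-sample $C$ of $X$ of length $m'$, and compute $\Sigma C$. Search for an $a$ with $Ka\preceq\Sigma C$ that covers all but at most $QK=m'/(8\Delta)$ entries of $C$. One exists by Lemma 4. Since $C$ is a sample, $a$ covers all but at most $|X|/(4\Delta)$ entries of $X$.

Let $X_0$ consist of the entries outside $C$ covered by $a$, and put $\ell=|X_0|$ and $e=bk\,a$. If $\ell<4b^2Rm$, take $H=C\cup X_0$, which is short.

**Second sample.** Otherwise, take an $\varepsilon$-sample $P$ of $X_0$ of length $m$. Search for a $c$ satisfying Lemma 5 with $J=k\tau$. Testing one candidate takes a short sum, a count and lookups. The chosen $c$ covers all but at most $(b+1)Qk\tau=m/(8\Delta)$ entries of $P$. It therefore covers all but at most $\ell/(4\Delta)$ entries of $X_0$.

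Let $X_1$ be the covered part of $X_0$, and set $H=C\cup X_1$. This omits at most $|X|/\Delta$ entries. From now on we drop the subscript $c$.

**Output.** Let $W$ be the list formed from $b$ copies of $P'$, so $|W|\le bm$. By Lemma 5 and (1), a lookup finds an $r\in M$ with
$$e+\Sigma W=e+\langle\tau\mathbf 1\rangle+r. \tag{3}$$
Compute
$$q=\Big\lfloor\frac{\ell}{bm}\Big\rfloor,\qquad w=\varphi(W)=b\,\varphi(P),\qquad v=\varphi(X_1)+q(\tau\mathbf 1-w).$$
Since $\varphi(X_1)=\varphi(X_0)$ and $P$ is a sample of $X_0$, we have $\|\varphi(X_1)-qw\|_\infty\le\varepsilon\ell+bm$. Also $q\tau\ge2\varepsilon\ell-\tau$ and $\varepsilon\ell\ge2bm\ge\tau+bm$. Hence $v\ge0$. The step outputs the right side of
$$\Sigma H=\Sigma C+\langle v\rangle+qr. \tag{4}$$

**Correctness.** It remains to prove (4). The rearrangement below is part of the proof only, and the circuit does not compute it. We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): vectors in a $k$-dimensional normed space that have norm at most $\rho$ and sum to zero can be ordered so that every partial sum has norm at most $k\rho$.

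Apply it, in the supremum norm, to these vectors:

1. $\varphi(x)$, for each entry $x$ of $X_1$;
2. $q$ copies of $\tau\mathbf 1-w$;
3. $v_j$ copies of $-\mathbf 1_{\{j\}}$, for each $j\le k$.

They sum to zero and have norm at most $2bm$. Start a counter at $u=B\mathbf 1$ and add the vectors in the resulting order. Then $u\ge2bm\mathbf 1$ throughout, and $u=B\mathbf 1$ at the end.

By (1) and $c\preceq ka$, we have $e+\langle B\mathbf 1\rangle\preceq Ka\preceq\Sigma C$. So for some $r_0$,
$$\Sigma C=r_0+e+\langle B\mathbf 1\rangle,\qquad \Sigma H=r_0+e+\langle B\mathbf 1\rangle+\Sigma X_1 .$$
We rewrite the last expression once per vector, keeping the terms $e+\langle u\rangle$ in it.

1. For $\varphi(x)$, absorb the entry $x$, using $\langle u\rangle+x=\langle u+\varphi(x)\rangle$.
2. For $\tau\mathbf 1-w$, note that $u-w\ge|W|\mathbf 1$. By (2) and (3),
$$e+\langle u\rangle=e+\langle u-w\rangle+\Sigma W=e+\langle u-w+\tau\mathbf 1\rangle+r .$$
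Set this copy of $r$ aside.
3. For $-\mathbf 1_{\{j\}}$, write $\langle u\rangle=\langle u-\mathbf 1_{\{j\}}\rangle+g_j$ and set $g_j$ aside.

At the end, all of $X_1$ has been absorbed, and the terms set aside add up to $qr+\langle v\rangle$. The remaining terms are $r_0+e+\langle B\mathbf 1\rangle=\Sigma C$. ∎

### 7.2 Adding the Whole List

Repeating Lemma 7 on the omitted entries would take about $b/\log b$ rounds. We avoid this by locating in advance every entry that could be left over at a given stage. The idea resembles the sensitivity scores of Langberg and Schulman (2010).

**Theorem 2.** *Let $M$ be a commutative monoid, and let $b\ge2$ satisfy $|M|\le2^b$ and $n\le2^b$. The sum of $n$ elements of $M$ is computable by a constant-depth threshold circuit of size $2^{O(b)}$, with additional gates that add $b^{O(1)}$ elements. All implied constants are absolute.*

*Proof.* Let the input be $x_1,\dots,x_n$. Put $\Lambda=12kQ$, and let $T\le b$ be the least integer $T\ge2$ with $\Lambda^T\ge n$. For $c\in M$, define
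$$\operatorname{miss}(c)=\{i:x_i\not\preceq c\}.$$
Each stage below runs for all levels $l$ in parallel.

**Rare entries.** Set $Y_T=\{1,\dots,n\}$. For $1\le l<T$, set
$$Y_l=\bigcup_{c\,:\,|\operatorname{miss}(c)|\le\Lambda^l}\operatorname{miss}(bc).$$
A step computes these nested sets by trying all $c$. By construction, for $1\le l\le T$,
$$|\operatorname{miss}(c)|\le\Lambda^l\quad\Longrightarrow\quad\operatorname{miss}(bc)\subseteq Y_l. \tag{5}$$
The sum of at most $b$ entries outside $\operatorname{miss}(c)$ is covered by $bc$. Thus $\operatorname{miss}(c)$ blocks every index in $\operatorname{miss}(bc)$. Lemma 3 gives $|Y_l|\le2b^2\Lambda^l$ for $l<T$, and this bound is trivial for $l=T$.

**Partial sums.** For $2\le l\le T$, let $E_l=Y_l\setminus Y_{l-1}$. Apply Lemma 7 to $E_l$ with $\Delta=\Lambda^3$. We obtain $H_l\subseteq E_l$ and its sum $h_l$, with
$$|E_l\setminus H_l|\le2b^2\Lambda^{l-3}\le\Lambda^{l-1}/6 .$$
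Search for a $d_l$ that satisfies
$$2k\Lambda^{l-2}\,d_l\preceq h_l \tag{6}$$
and covers all but at most $2kQ\Lambda^{l-2}=\Lambda^{l-1}/6$ entries of $H_l$. One exists by Lemma 4. In total, $d_l$ misses at most $\Lambda^{l-1}/3$ entries of $E_l$.

**Covering elements.** For $2\le l\le T$, use lookups and a short sum to compute
$$c_l=\sum_{j=l}^T b^{\,j-l}d_j .$$
We claim that $|\operatorname{miss}(c_l)|\le\Lambda^l$. This is clear for $l=T$. Suppose it holds for $l+1$. Since $c_l=d_l+b\,c_{l+1}$, property (5) gives
$$\operatorname{miss}(c_l)\subseteq\operatorname{miss}(b\,c_{l+1})\subseteq Y_{l+1}=E_{l+1}\cup E_l\cup Y_{l-1}.$$
Both $d_l$ and $d_{l+1}$ are covered by $c_l$. Therefore
$$|\operatorname{miss}(c_l)|\le\frac{\Lambda^l}{3}+\frac{\Lambda^{l-1}}{3}+2b^2\Lambda^{l-1}\le\Lambda^l,$$
which proves the claim.

**Remaining entries.** Partition the indices outside $H_2\cup\dots\cup H_T$ as follows. Those in $\operatorname{miss}(c_2)$ form a list $Z$ of length at most $\Lambda^2$, which is short. Each other index $i$ goes into $Z_l$, for the largest $l$ with $x_i\preceq c_l$. By the claim, $|Z_l|\le\Lambda^{l+1}$.

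Apply Lemma 7 to each $Z_l$, again with $\Delta=\Lambda^3$. This gives the sum $h'_l$ of the selected entries, and leaves a list $Z'_l$ with $|Z'_l|\le\Lambda^{l-2}$.

**Final sum.** The elements $h_l$ contain enough generators to absorb all the lists $Z'_l$ at once. Indeed, by (1), the inequality $\Lambda\ge2b$, and (6),
$$\sum_{l=2}^T\langle\Lambda^{l-2}\mathbf 1\rangle_{c_l}\;\preceq\;\sum_{j=2}^T k\Big(\sum_{l=2}^j\Lambda^{l-2}b^{\,j-l}\Big)d_j\;\preceq\;\sum_{j=2}^T2k\Lambda^{j-2}d_j\;\preceq\;\sum_{j=2}^Th_j .$$
Compute the first and last expressions, and look up an $r$ with
$$\sum_l h_l=r+\sum_l\langle\Lambda^{l-2}\mathbf 1\rangle_{c_l}.$$
The lists $H_l$, $Z_l$ and $Z$ partition the input. Applying (2) at each level gives
$$\sum_{i=1}^nx_i=r+\sum_l\big\langle\Lambda^{l-2}\mathbf 1+\varphi_{c_l}(Z'_l)\big\rangle_{c_l}+\sum_lh'_l+\Sigma Z .$$
A step evaluates the right side. The whole construction composes a constant number of steps. ∎

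## 8 Threshold Circuit Simulation

We now return to transformers. Compactness alone gives the following bounds.

**Theorem 3.** *Let $\mathbb D$ be compact. Every language in $\mathsf{TF}(\mathbb D)$ has threshold circuits of polynomial size and depth $O(\log\log n)$. For every fixed $\delta>0$, it also has constant-depth threshold circuits of size $n^{O(\log^\delta n)}$.*

*Proof.* Choose $z=\Theta(\log n)$ so that $n\le2^z$ and all summands lie in $V_z$.

**A finite monoid.** Let $M_z$ consist of an absorbing element $\infty$ and all pairs $(j,y)$, where $0\le j\le2^z$ and $y$ is a sum of at most $j$ members of $V_z$. Add pairs coordinatewise, returning $\infty$ when the first coordinate exceeds $2^z$. This is a commutative monoid with at most $(2^z+1)|S_z|+1$ elements. Theorem 2 applies with $b=O(\log n)$.

**Attention head.** Compute all scores by lookups. Find $N_i$ by pairwise comparisons and $|N_i|$ by counting. Represent position $j$ by $(1,g(v_i,v_j,|N_i|))$ if $j\in N_i$, and by $(0,0)$ otherwise. Add these elements using Theorem 2. The result is not $\infty$, and its second coordinate is the head's sum.

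**Activation block.** The old activation and the head outputs are now represented by $O(\log n)$ bits, so the new activation is a lookup. So is the embedding.

**Short sums.** We have a constant-depth, polynomial-size circuit whose only nonstandard gates add $b^{O(1)}$ elements. Replacing each by a binary tree of lookups gives depth $O(\log b)$ and size $2^{O(b)}$. A tree of fan-in $\lceil b^\delta\rceil$ instead gives constant depth and size $2^{O(b^{1+\delta})}$. ∎

The pooling operation need not be presented as a sum.

**Corollary 3.1.** *The bounds of Theorem 3 also hold when heads compute arbitrary functions $F(v;v_1,\dots,v_n)$ of a query $v$ and $n$ activations, under two conditions. For each $v$, the function is symmetric on all $n$-tuples of strings of the activation length. For each $v$, it is also computable by one left-to-right scan with $O(\log n)$ bits of memory.*

*Proof.* Fix $v$. Call two multisets of the same size $j\le n$ equivalent if $F$ agrees on them under every common completion to size $n$. Put all larger multisets in one class. This equivalence is preserved by multiset union, so the classes form a commutative monoid.

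Two multisets of equal size are equivalent if some orderings of them lead the scan to the same state. The monoid therefore has polynomial size, and the class of the full input determines $F$. Apply Theorem 2 for each of the polynomially many $v$, select the result for the actual query, and continue as in Theorem 3. ∎

We can also say exactly when depth can be constant and size polynomial at the same time.

**Theorem 4.** *$\mathsf{TF}(\mathbb D)\subseteq\mathsf{TC}^0$ if and only if $\mathbb D$ is compact and has easy short sums.*

*Proof.* Suppose both conditions hold. To add $z$ elements of $M_z$, return $\infty$ if one of them is $\infty$ or their first coordinates total more than $2^z$. Otherwise find the second coordinate by testing every $y\in S_z$ with the circuit of Definition 2. A constant-depth tree of these circuits adds $z^{O(1)}$ elements. Substituting this tree in the proof of Theorem 3 gives $\mathsf{TC}^0$ circuits.

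Conversely, suppose $\mathsf{TF}(\mathbb D)\subseteq\mathsf{TC}^0$. By Theorem 1, $\mathbb D$ is compact. Fix an integer $t$ such that $n_z=2^{tz}\ge z|S_z|2^z+|S_z|$ for all $z\ge1$. We define a one-layer transformer on inputs of length $n_z$.

For each $i\le z$ and $y\in S_z$, reserve a block of $2^z$ positions. Assign to them the terms of a fixed expression for $y$ as a sum of members of $V_z$, padded with zeros. One head attends everywhere and adds the terms at positions whose input bit is 1. Reserve a final block of $|S_z|$ positions. A second head gives score 1 to the ones in this block and score 0 elsewhere, and so returns their number $j$ when $j\ge1$. The transformer accepts if the sum is the $j$th member of $S_z$.

Given $y_1,\dots,y_z,y$, turn on the blocks $(i,y_i)$ and write the index of $y$ in unary in the final block. Each input bit is an OR of one-hot bits. The $\mathsf{TC}^0$ circuit for length $n_z$ thus decides whether $y_1+\dots+y_z=y$, in size $2^{O(z)}$. ∎

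The short-sum condition is automatic for two broad classes.

**Corollary 4.1.** *$\mathsf{TF}(\mathbb D)\subseteq\mathsf{TC}^0$ in each of the following cases.*

1. *Members of $S_z$ have size $O(z)$, and iterated addition in $\mathbb D$ is computable in space logarithmic in its input length.*
2. *$\mathbb D$ is compact and separative, meaning that $2y=y+y'=2y'$ implies $y=y'$.*

The proof is in Appendix A. The first case needs no algebraic assumption beyond commutativity and associativity. The second needs no computability assumption. It includes every compact datatype with subtraction, and every compact semiring containing $1/2$.

### 8.1 Discussion

Unless $\mathsf{TC}^0=\mathsf{NC}^1$, neither algebraic law can be dropped from Theorem 4 or from the first case of Corollary 4.1. Suppose heads combine their terms from left to right. The symmetric group on five points meets every condition except commutativity. One head over it solves an $\mathsf{NC}^1$-complete word problem (Barrington, 1989). For associativity, take the states and letters of an automaton for that problem as separate values, and let a state plus a letter, in either order, be the next state. This extends to a finite commutative operation that runs the automaton. In particular, our results do not cover IEEE arithmetic with rounding after every addition, which is not associative.

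In the other direction, suppose some compact datatype let transformers solve that word problem, even with polynomial padding. By Theorem 3, all of $\mathsf{NC}^1$ would have polynomial-size threshold circuits of depth $O(\log\log n)$. By Corollary 3.1, the same holds for any order-independent pooling with logarithmic memory.

## 9 Conclusion

Among commutative datatypes, the number of possible sums determines whether saturated transformers with logarithmic-size activations have small circuits. Either they have polynomial-size threshold circuits of depth $O(\log\log n)$, or some have no polynomial-size circuits at all. Whether they lie in $\mathsf{TC}^0$ then depends only on sums of logarithmically many terms.

We have not shown that every compact datatype has easy short sums, and we know no counterexample. Settling this would decide whether the $\log\log n$ factor can always be removed. Our circuits are also non-uniform, and a uniform version of Theorem 2 remains open.

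## A Datatypes with Easy Short Sums

By Theorem 4, Corollary 4.1 follows once we verify Definition 2 in each case.

**Logarithmic space.** We use the argument of Nepomnjaščiĭ (1970). Compactness is immediate from the size bound. Convert $y_1,\dots,y_z,y$ to binary, in padded fields of total length $O(z^2)$. A logarithmic-space machine checking their sum has $z^{O(1)}$ configurations. Each entry of its configuration graph's adjacency matrix depends on at most one input bit.

Add self-loops to this graph. Each entry of the $\lceil\sqrt z\rceil$th Boolean power of the matrix is an OR of $z^{O(\sqrt z)}\le2^{O(z)}$ ANDs. Repeating this powering a constant number of times decides reachability.

**Separative datatypes.** We use the character theorem of Hewitt and Zuckerman (1956), and include a proof of the form we need. For $y\ne y'$, there is a map $\chi$ from $\mathbb D$ to the complex unit circle together with $0$ such that
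$$\chi(u+u')=\chi(u)\chi(u'),\qquad|\chi(y)-\chi(y')|\ge1 .$$

Let $F_y=\{u:u\preceq jy\text{ for some }j\ge1\}$. A sum lies in $F_y$ exactly when both terms do. If $y'\notin F_y$, the indicator of $F_y$ works, and similarly if $y\notin F_{y'}$. Otherwise $F_y=F_{y'}$; call this monoid $F$.

Suppose $y+u=y'+u$ for some $u\in F$. Then $(j+1)y=y'+jy$ for some $j\ge1$. If $j\ge2$, the elements $p=jy$ and $p'=y'+(j-1)y$ satisfy $2p=p+p'=2p'$. So $p=p'$, and we may decrease $j$. We reach $2y=y+y'$, and symmetrically $2y'=y+y'$. This forces $y=y'$, a contradiction.

Thus $y$ and $y'$ differ in the group of formal differences of $F$. Some character of this abelian group separates them, and a suitable power separates them by at least 1. Extend it by $0$ outside $F$.

Now $y_1+\dots+y_z$ lies in $S_{2z}$, which has $2^{O(z)}$ members. Hardwire a map $\chi$ for each pair $y\in S_z$ and $y'\in S_{2z}\setminus\{y\}$. A threshold circuit approximates $\prod_i\chi(y_i)$ to within $1/3$: it checks for a zero factor, and otherwise adds the angles rounded to multiples of $2\pi/(20z)$. Accept if, for every $y'$, the approximation is within $1/3$ of $\chi(y)$. All tests pass if the sum is $y$, and the test for $y'$ fails if the sum is $y'$. ∎

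The character argument works equally well for long sums, so the separative case alone would not require Theorem 2.

## References

Leonard Adleman. 1978. Two theorems on random polynomial time. *FOCS*.

David A. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. *Journal of Computer and System Sciences*, 38.

David Chiang. 2025. Transformers in uniform $\mathsf{TC}^0$. *TMLR*. arXiv:2409.13629.

Kenneth L. Clarkson. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42.

Friedrich Eisenbrand and Gennady Shmonin. 2006. Carathéodory bounds for integer cones. *Operations Research Letters*, 34.

Jon Feldman, S. Muthukrishnan, Anastasios Sidiropoulos, Cliff Stein, and Zoya Svitkina. 2006. On the complexity of processing massive, unordered, distributed data. arXiv:cs/0611108.

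Lukas Fleischer. 2018. On the complexity of the Cayley semigroup membership problem. *CCC*.

Bernd Gärtner and Emo Welzl. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25.

V. S. Grinberg and S. V. Sevast'yanov. 1980. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14.

Yiding Hao, Dana Angluin, and Robert Frank. 2022. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. *TACL*, 10.

Edwin Hewitt and Herbert S. Zuckerman. 1956. The $\ell_1$-algebra of a commutative semigroup. *Transactions of the AMS*, 83.

Wassily Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Michael Langberg and Leonard J. Schulman. 2010. Universal $\varepsilon$-approximators for integrals. *SODA*.

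Yi Li, Huy L. Nguyen, and David P. Woodruff. 2014. Turnstile streaming algorithms might as well be linear sketches. *STOC*.

Zhiyuan Li, Hong Liu, Denny Zhou, and Tengyu Ma. 2024. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*. arXiv:2402.12875.

William Merrill and Ashish Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 11. arXiv:2207.00729.

William Merrill, Ashish Sabharwal, and Noah A. Smith. 2022. Saturated transformers are constant-depth threshold circuits. *TACL*, 10. arXiv:2106.16213.

V. A. Nepomnjaščiĭ. 1970. Rudimentary predicates and Turing calculations. *Soviet Mathematics Doklady*, 11.

Florian Stober, Alexander Thumm, and Armin Weiß. 2026. Efficient compression in semigroups. arXiv:2601.04747.

Lena Strobl. 2023. Average-hard attention transformers are constant-depth uniform threshold circuits. arXiv:2308.03212.

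Anej Svete, William Merrill, Ryan Cotterell, and Ashish Sabharwal. 2026. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. *ICML*. arXiv:2605.30523.

Mario Szegedy. 1993. Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC. *Journal of Computer and System Sciences*, 47.
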